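# The heavy ball with bounded variable friction: the exact convergence condition in the smooth quasiconvex case

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the system $\ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=0$ in a Hilbert space. The function $\Phi$ is quasiconvex, attains its minimum, and has a gradient that is Lipschitz on bounded sets. The friction $\gamma$ is measurable, nonnegative and bounded. For constant $\gamma>0$, Goudou and Munier proved that trajectories converge weakly. We show that bounded trajectories converge weakly for every such $\Phi$ if and only if $\inf_{t\ge0}\int_t^{t+T}\gamma>0$ for some $T$. Under this condition, all trajectories are bounded when $\inf\gamma>0$ or $\nabla\Phi$ is globally Lipschitz. Under the same condition, a bounded trajectory has finite length if the dimension is finite, if its limit is not a minimizer, or if the set of minimizers has nonempty interior. Necessity is shown with one explicit $C^\infty$ function of one variable, which has a nonconvergent trajectory for every bounded friction violating the condition.

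**Keywords** Quasiconvex function · Heavy ball with friction · Time-dependent damping · Finite length · Asymptotic behavior

**Mathematics Subject Classification** 37N40 · 34D05 · 90C26

## 1 Introduction

Let $H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. This paper concerns an inertial approach to the problem

$$\min_{x\in H}\Phi(x),\tag{1}$$

where $S:=\operatorname{argmin}\Phi$ is nonempty and $\Phi$ is quasiconvex, that is, has convex sublevel sets. A quasiconvex $C^1$ function is weakly lower semicontinuous and satisfies

$$\Phi(z)\le\Phi(x)\quad\Rightarrow\quad\langle\nabla\Phi(x),z-x\rangle\le0.\tag{2}$$

Unlike a convex function, it may have critical points at infinitely many levels.

Two classical dynamical systems are attached to (1). They are the steepest descent equation

$$\dot x(t)+\nabla\Phi(x(t))=0\tag{3}$$

and the heavy ball with friction, which goes back to Polyak [24],

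$$\ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=0.\tag{4}$$

For constant $\gamma>0$, the general theory of (4) is in [4]. Weak convergence of the trajectories is due to Alvarez [1] for convex $\Phi$, and to Goudou and Munier [14] for quasiconvex $\Phi$. The latter theorem is our starting point. Exponential rates have since been obtained for strongly quasiconvex functions, under an additional inequality of convexity type [19].

In the convex case the friction may tend to zero. For $\gamma(t)=\alpha/t$, which models Nesterov's method [26], trajectories converge when $\alpha>3$ [3,21]. The case $\alpha=3$ was settled in [18] (see also [7]), and Morteza [22] showed that convergence may fail for every $\alpha<3$. General frictions are treated in [2,10]. For nonconvex potentials and vanishing friction, convergence has been studied under assumptions such as finitely many critical points [10] or a Łojasiewicz inequality [17]. These works do not determine the frictions for which the theorem of [14] holds.

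A second question is whether trajectories have finite length. For (3) with $\Phi$ quasiconvex, bounded trajectories in finite dimension do [11,13,20]. For (4) with constant friction, this is known under analyticity or a Kurdyka–Łojasiewicz inequality [5,16], but that inequality can fail even for $C^2$ convex functions on the plane [6]. For $\gamma(t)=3/t$, Ryu [25] gave a convex $C^1$ example with infinite length.

We address both questions for bounded frictions. Call $\gamma$ *persistent* if there are $T,\mu>0$ such that

$$\int_t^{t+T}\gamma(s)\,ds\ge\mu\qquad\text{for all }t\ge0.\tag{5}$$

This is the persistent excitation condition of control theory (see [15]). It allows $\gamma$ to vanish most of the time. We prove that (5) is necessary and sufficient for the weak convergence of bounded trajectories, over the class of potentials of [14]. In particular, no friction tending to zero guarantees convergence in this class, however slowly it decays. Under (5) we also prove that bounded trajectories have finite length in finite dimension, and in any dimension under a condition on the limiting sublevel set. To our knowledge, this is new for quasiconvex potentials even when the friction is constant.

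Section 2 contains the assumptions and the convergence theorem. Section 3 recalls why first order trajectories have finite length and explains what changes with inertia. The theorem is proved in Sect. 4. The necessity of (5) is stated in Sect. 5 and proved in Sect. 6.

## 2 The continuous dynamical system

The assumption on the potential is that of [14]:

$$\Phi\text{ is }C^1\text{ and quasiconvex},\quad\nabla\Phi\text{ is Lipschitz on bounded sets},\quad S\ne\emptyset.\tag{6}$$

On the friction we assume that, for some $M>0$,

$$\gamma:[0,+\infty)\to[0,M]\text{ is measurable}.\tag{7}$$

A trajectory is a $C^1$ function $x$, with $\dot x$ locally Lipschitz, that satisfies (4) almost everywhere. We take $-\gamma\dot x-\nabla\Phi(x)$ as the representative of $\ddot x$. The following facts are standard.

**Proposition 1** *Under (6) and (7), each initial condition determines a unique trajectory on $[0,+\infty)$. It depends continuously on the initial condition, in the $C^1$ norm on bounded intervals. If $\dot x$ and $\nabla\Phi(x)$ vanish at the same time, then $x$ is constant. The energy $E=\frac12|\dot x|^2+\Phi(x)$ satisfies*

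$$\dot E=-\gamma|\dot x|^2\quad\text{a.e.}\tag{8}$$

*Hence $\dot x$ is bounded and $E$ decreases to a limit $E_\infty\ge\min\Phi$.*

Indeed, the usual contraction argument and Gronwall's lemma apply to the integral form of (4), in both directions of time. The bound on $\dot x$ given by (8) then excludes blow-up.

We write $S_\infty:=\{z\in H:\Phi(z)\le E_\infty\}$, so that $S\subset S_\infty$.

**Theorem 1** *Assume (5), (6) and (7). Let $x$ be a trajectory of (4) such that*

$$\inf\gamma>0\qquad\text{or}\qquad\nabla\Phi\text{ is Lipschitz on }x([0,+\infty)).\tag{9}$$

*Then the following hold.*

(i) *The trajectory is bounded. As $t\to+\infty$, the vectors $\dot x(t)$, $\ddot x(t)$ and $\nabla\Phi(x(t))$ tend to $0$, and $\Phi(x(t))\to E_\infty$.*

(ii) *$x(t)$ has a weak limit $x_\infty$.*

(iii) *$\nabla\Phi(x_\infty)=0$.*

(iv) *Suppose that $S_\infty$ contains a set $z+\{w\in V:|w|\le r\}$, where $r>0$ and $V$ is a closed subspace of finite codimension. Then*

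$$\int_0^{+\infty}\big(|\dot x(t)|+|\nabla\Phi(x(t))|\big)\,dt<+\infty,\tag{10}$$

*so the trajectory has finite length and converges strongly. This applies when $x_\infty\notin S$, when $S$ has nonempty interior, and when $\dim H<\infty$.*

(v) *If $\dim H=n<\infty$ and $\nabla\Phi$ is $L$-Lipschitz on $H$, the integral in (10) is at most*

$$C\,\big(\operatorname{dist}(x(0),S)+|\dot x(0)|\big),$$

*where $C$ depends only on $n,L,M,T,\mu$.*

(vi) *If $\Phi$ is even, $x(t)$ converges strongly.*

A positive constant friction satisfies (5), (7) and (9), so this statement contains Theorem 1 of [14]. In the cases $x_\infty\notin S$ and $\operatorname{int}S\ne\emptyset$, that theorem gives strong convergence, which (iv) improves to finite length. The interior condition and the evenness condition come from the first order convex theory [8,9].

**Remark 1** Condition (9) is used only to prove that $x$ is bounded. It holds for every bounded trajectory. It holds for all trajectories if $\Phi$ is coercive or $\nabla\Phi$ is globally Lipschitz.

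**Remark 2** In infinite dimension, (10) can fail without the hypothesis of (iv), even for an even convex function. Take $H=\ell^2$, $\gamma=1$, $r_k=4^{-k}$ and $\Phi(\xi)=\frac12\sum_{k\ge1}(r_k-r_k^2)\xi_k^2$. Then $x(t)=(k^{-1}e^{-r_kt})_{k\ge1}$ is a trajectory. On each of the disjoint intervals $[1/r_k,2/r_k]$ its length is at least $(e^{-1}-e^{-2})/k$.

**Remark 3** The upper bound in (7) cannot simply be dropped. The classical example $\ddot x+(2+e^t)\dot x+x=0$ has the solution $1+e^{-t}$, whose limit is not a critical point.

## 3 Finite length in the first order case

We recall the mechanism of [11,20] as a guide to the next section. Nothing in this section is used in the proofs.

Along a solution of (3) the function $\Phi$ decreases, so (2) gives

$$|x(t_2)-x(t_3)|\le|x(t_1)-x(t_3)|\qquad(t_1\le t_2\le t_3).$$

Such curves are called self-contracted [13]. The chords joining $x(t_1)$ to later points then have nonnegative scalar products. In $\mathbb R^n$ they must lie in a cone whose half-angle is less than $\pi/2$ and depends only on $n$. Thus a fixed fraction of each displacement is never undone, and this bounds the length by a multiple of the diameter.

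For (4), the function $\Phi(x(t))$ is not monotone, and the trajectory need not be self-contracted. We shall recover the above inequality only up to an error of order $\sqrt{E(t_1)-E(t_2)}$. This error may be larger than the chord $|x(t_1)-x(t_2)|$.

We therefore treat two kinds of chords separately. When the error is small compared with the chord, the angle argument still works, as it does for the relaxed self-contracted curves of [12]. When it is not small, the ball has lost enough energy for $x(t_2)$ to lie deep inside a convex sublevel set. A supporting hyperplane of that set then provides the cone.

## 4 The second order quasiconvex case: proof of Theorem 1

Constant trajectories satisfy all the conclusions, so we assume that $x$ is not constant. Put

$$v=\dot x,\qquad g=\nabla\Phi(x),\qquad\rho=|v|+|g|.$$

By Proposition 1, $\rho$ never vanishes. We sample the trajectory with the step $T$ of (5):

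$$I_k=[kT,(k+1)T],\quad x_k=x(kT),\quad e_k=E(kT),\quad d_k=e_k-e_{k+1}.$$

We also write $e_\infty=E_\infty$. Note that $\sum_kd_k<+\infty$.

### 4.1 Proof of (i)

The first lemma shows that the energy lost on $I_k$ measures the size of $\rho$ there, although $\gamma$ may vanish on most of $I_k$.

**Lemma 1** *Suppose that $\nabla\Phi$ is $L$-Lipschitz on $x([0,+\infty))$. There is $C_0\ge1$, depending only on $L,M,T,\mu$, such that*

$$C_0^{-1}\sqrt{d_k}\le\rho(t)\le C_0\sqrt{d_k}\qquad(k\ge0,\ t\in I_k).\tag{11}$$

*In particular, $d_k>0$ and $\sqrt{d_{k+1}}\le C_0^2\sqrt{d_k}$.*

*Proof* Let $\kappa=1+M+L$. For $s<t$ we have

$$|v(t)-v(s)|+|g(t)-g(s)|\le\kappa\int_s^t\rho.$$

Thus $|\dot\rho|\le\kappa\rho$ almost everywhere. Put $A=\max_{I_k}\rho$ and $\beta=e^{-\kappa T}$. On $I_k$ we have $\beta A\le\rho\le A$, and $v$ and $g$ are $\kappa A$-Lipschitz. By (8), $d_k\le MTA^2$. It remains to bound $d_k$ from below by a multiple of $A^2$.

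Choose an integer $p$ such that $\delta=T/p$ satisfies $(1+M)\kappa\delta\le\beta/4$. Then choose $\varepsilon>0$ with

$$(1+M)\varepsilon\le\frac\beta4,\qquad\frac{4p\varepsilon}\beta\le\frac\mu{2M}.$$

Let $F=\{t\in I_k:|v(t)|\le\varepsilon A\}$, and take $s_1<s_2$ in $F$ with $s_2-s_1\le\delta$. We have $|g(s_1)|\ge(\beta-\varepsilon)A$. For almost every $t\in[s_1,s_2]$,

$$|\dot v(t)+g(s_1)|\le|g(t)-g(s_1)|+M|v(t)|\le\kappa\delta A+M(\varepsilon+\kappa\delta)A.$$

Integration gives

$$2\varepsilon A\ge|v(s_2)-v(s_1)|\ge(s_2-s_1)\big(\beta-(1+M)(\varepsilon+\kappa\delta)\big)A\ge(s_2-s_1)\frac{\beta A}2.$$

So $F$ meets each subinterval of length $\delta$ in a set of diameter at most $4\varepsilon/\beta$. Its measure is therefore at most $4p\varepsilon/\beta\le\mu/(2M)$. By (5), $\int_{I_k\setminus F}\gamma\ge\mu/2$, and (8) yields $d_k\ge\mu\varepsilon^2A^2/2$. This proves (11).

The last assertion follows from (11) at $t=(k+1)T$. □

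We next introduce the weight

$$\sigma(t)=\int_t^{+\infty}\exp\Big(-\int_t^s\gamma\Big)\,ds,$$

which is used for convex potentials in [2]. By (5), $0<\sigma\le\bar\sigma:=T/(1-e^{-\mu})$. Moreover $\dot\sigma=\gamma\sigma-1$ almost everywhere. Set $y=x+\sigma v$. The following identity is the time-dependent form of the one behind [1,14].

**Lemma 2** *For $z\in H$, the function $h_z=\frac12|y-z|^2-\frac12\sigma^2|v|^2$ satisfies*

$$\dot h_z=\sigma\big(|v|^2+\langle g,z-x\rangle\big)\quad\text{a.e.}\tag{12}$$

*Proof* Write $h_z=\frac12|x-z|^2+\sigma\langle x-z,v\rangle$ and differentiate using (4). The coefficient of $\langle x-z,v\rangle$ is $1+\dot\sigma-\gamma\sigma=0$, and the remaining terms are those of (12). □

Under (9) we have $\int_0^\infty|v|^2<+\infty$. This follows from (8) in the first case and from Lemma 1 in the second. Take $z\in S$. By (2) and (12), $\dot h_z\le\bar\sigma|v|^2$, so $h_z$ is bounded above. Since $\sigma v$ is bounded, $y$ and $x$ are bounded.

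From now on, $L$ is a Lipschitz constant of $\nabla\Phi$ on a ball containing all points within distance $\sqrt{E(0)-\min\Phi}$ of the trajectory. Lemma 1 applies, and $\rho(t)\to0$ because $d_k\to0$. The remaining assertions of (i) follow from (4) and the definition of $E$.

### 4.2 Proof of (ii)

Suppose that $\Phi(z)\le e_j$. Inequality (2) gives $\langle g,z-x\rangle\le0$, except possibly when $\Phi(x(t))<e_j$. The next lemma controls the motion at these exceptional times.

**Lemma 3** *For $0\le i<j\le\infty$, let $B_{i,j}$ be the set of integers $k$, $i\le k<j$, such that $\Phi(x(t))<e_j$ for some $t\in I_k$. Then*

$$\sum_{k\in B_{i,j}}\sqrt{d_k}\le4C_0\sqrt{e_i-e_j}.$$

*Proof* For such $k$ and $t$, (11) gives

$$e_j>E(t)-\tfrac12|v(t)|^2\ge e_k-d_k-\tfrac12C_0^2d_k.$$

Hence $e_k-e_j\le4C_0^2d_k$, and

$$\sqrt{e_k-e_j}-\sqrt{e_{k+1}-e_j}\ge\frac{d_k}{2\sqrt{e_k-e_j}}\ge\frac{\sqrt{d_k}}{4C_0}.$$

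The differences on the left are nonnegative for all $i\le k<j$, and their sum is $\sqrt{e_i-e_j}$. □

**Lemma 4** *There is $C_1$, depending only on $L,M,T,\mu$, such that for all integers $0\le i<j$ and all $z$ with $\Phi(z)\le e_j$,*

$$|x_j-z|\le|x_i-z|+C_1\sqrt{e_i-e_j}.\tag{13}$$

*Proof* Put $y_k=y(kT)$ and let $i\le k<j$. If $k\notin B_{i,j}$, then $\langle g,z-x\rangle\le0$ on $I_k$. Integrating (12) and using (11), we get

$$|y_{k+1}-z|^2\le|y_k-z|^2+C'd_k,\qquad C'=(\bar\sigma^2+2\bar\sigma T)C_0^2.$$

For every $k$, (11) also gives $|y_{k+1}-y_k|\le C''\sqrt{d_k}$, with $C''=(T+2\bar\sigma)C_0$. Define

$$q_k=\big(|y_k-z|^2+C'(e_k-e_j)\big)^{1/2}\qquad(i\le k\le j).$$

Then $q_{k+1}\le q_k$ for $k\notin B_{i,j}$, and $q_{k+1}\le q_k+C''\sqrt{d_k}$ for $k\in B_{i,j}$. By Lemma 3,

$$|y_j-z|=q_j\le|y_i-z|+\big(\sqrt{C'}+4C_0C''\big)\sqrt{e_i-e_j}.$$

Finally, (11) on $I_i$ and on $I_{j-1}$ shows that $|y_i-x_i|$ and $|y_j-x_j|$ are at most $\bar\sigma C_0\sqrt{e_i-e_j}$. □

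We conclude by Opial's argument [23]. For $z\in S_\infty$ and every $i$, (13) gives

$$\limsup_{j\to\infty}|x_j-z|\le|x_i-z|+C_1\sqrt{e_i-E_\infty}.$$

Taking the lower limit in $i$, we see that $|x_k-z|$ converges. By (i) and weak lower semicontinuity, the weak cluster points of the bounded sequence $(x_k)$ belong to $S_\infty$. If $z$ and $z'$ are two of them, then $\langle x_k,z-z'\rangle$ converges, and its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$. Thus $z=z'$.

So $x_k$ converges weakly to some $x_\infty\in S_\infty$. Since $v(t)\to0$, so does $x(t)$.

### 4.3 Proof of (iii), (iv) and (v)

Let $z,r,V$ be as in (iv). Denote by $P$ and $Q$ the orthogonal projections onto $V$ and $V^\perp$, and put $n=\dim V^\perp$. The component along $V$ is handled by the interior ball argument of [8,14].

**Lemma 5** *The integral $\Lambda:=\int_0^\infty|Pv|$ is finite.*

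*Proof* Let $W$ be the union of the intervals $I_k$ with $k\in B_{0,\infty}$. By Lemmas 1 and 3, $\int_W\rho<+\infty$. For $t\notin W$, we may apply (2) to every point $z+w$ with $w\in V$ and $|w|\le r$. This gives $\langle g,z-x\rangle\le-r|Pg|$. Hence (12) implies

$$r\int_0^t\sigma|Pg|\le h_z(0)-h_z(t)+\bar\sigma\int_0^\infty|v|^2+\bar\sigma\int_W\big(|z-x|+r\big)\rho.$$

The right-hand side is bounded in $t$, so $\sigma|Pg|$ is integrable. Variation of constants in (4) gives

$$|Pv(t)|\le e^{-\int_0^t\gamma}|Pv(0)|+\int_0^te^{-\int_s^t\gamma}|Pg(s)|\,ds.$$

By Tonelli's theorem, $\Lambda\le\sigma(0)|Pv(0)|+\int_0^\infty\sigma|Pg|<+\infty$. □

Let $N$ be the least integer with $N\ge4C_0^2$. Call an index $i$ *regular* if

$$e_i-e_{i+N}\ge C_0^2d_i.$$

At a regular index, the kinetic energy is at most half of the energy lost during the next $N$ steps.

**Lemma 6** *There are $c>0$ and a finite set $U\subset V^\perp$ of vectors of norm at most $2$ with the following property. For each regular $i$, some $u_i\in U$ satisfies*

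$$\langle u_i,x_j-x_i\rangle+2|P(x_j-x_i)|\ge c\sqrt{d_i}\qquad\text{for all }j\ge i+N.\tag{14}$$

*The numbers $c$ and $\operatorname{card}U$ depend only on $n,L,M,T,\mu$.*

*Proof* Fix a regular $i$. For $j\ge i+N$, put $\xi_j=x_j-x_i$ and $\delta_j=\sqrt{e_i-e_j}$. Then $\delta_j\ge C_0\sqrt{d_i}>0$.

*First step: a supporting hyperplane.* By (11),

$$\Phi(x_i)\ge e_i-\tfrac12C_0^2d_i\ge e_j+\tfrac12\delta_j^2,\qquad|\nabla\Phi(x_j)|\le C_0\sqrt{d_{j-1}}\le C_0\delta_j.$$

Choose $c_1\in(0,1]$ with $C_0c_1+Lc_1^2/2<1/2$. If $|w|\le c_1\delta_j$, the choice of $L$ gives

$$\Phi(x_j+w)\le e_j+\big(C_0c_1+Lc_1^2/2\big)\delta_j^2<\Phi(x_i).$$

The set $\Omega=\{\Phi<\Phi(x_i)\}$ is therefore nonempty. It is open and convex and does not contain $x_i$. So there is a unit vector $\nu$ with $\langle\nu,\zeta-x_i\rangle\ge0$ for all $\zeta\in\Omega$. Taking $\zeta=x_j-c_1\delta_j\nu$, we obtain

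$$|\xi_j|\ge\langle\nu,\xi_j\rangle\ge c_1\delta_j\qquad(j\ge i+N).\tag{15}$$

*Second step: chords with a small energy loss.* Let $\eta=1/(2n+2)$, and choose $\varepsilon\in(0,1)$ with $C_1\varepsilon+2\varepsilon^2\le\eta$. Set

$$J=\{j\ge i+N:\ \delta_j+|P\xi_j|\le\varepsilon|\xi_j|\}.$$

Let $j<m$ belong to $J$. Since $\Phi(x_m)\le e_j$, Lemma 4 applies to the point $x_m$ and gives

$$|\xi_m-\xi_j|\le|\xi_m|+C_1\varepsilon|\xi_j|.$$

Squaring and using $C_1\varepsilon\le1$, we find $\langle\xi_j,\xi_m\rangle\ge-C_1\varepsilon|\xi_j||\xi_m|$. The vectors $\omega_j=Q\xi_j/|\xi_j|$, $j\in J$, thus satisfy

$$1-\varepsilon^2\le|\omega_j|^2\le1,\qquad\langle\omega_j,\omega_m\rangle\ge-C_1\varepsilon-\varepsilon^2\quad(j\ne m).$$

By Carathéodory's theorem, each point of their convex hull is a convex combination of at most $n+1$ of them. Its squared norm is at least

$$\frac{1-\varepsilon^2}{n+1}-C_1\varepsilon-\varepsilon^2\ge\eta.$$

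If $J\ne\emptyset$, let $p$ be the point of least norm in the closed convex hull, so that $\langle p,\omega_j\rangle\ge|p|^2\ge\eta$. If $J=\emptyset$, let $p=0$. In both cases,

$$p\in V^\perp,\qquad|p|\le1,\qquad\langle p,\xi_j\rangle\ge\eta|\xi_j|\quad(j\in J).\tag{16}$$

*Third step: one direction for all chords.* Put $\theta=c_1\varepsilon/2$ and $u=Q\nu+\theta p$. Then $u\in V^\perp$ and $|u|\le2$. By (15), $\langle Q\nu,\xi_j\rangle\ge c_1\delta_j-|P\xi_j|$, so

$$\langle u,\xi_j\rangle+2|P\xi_j|\ge c_1\big(\delta_j+|P\xi_j|\big)+\theta\langle p,\xi_j\rangle.$$

For $j\in J$, the right-hand side is at least $\theta\eta|\xi_j|$ by (16). For $j\notin J$, it is at least $(c_1\varepsilon-\theta)|\xi_j|\ge\theta\eta|\xi_j|$.

Let $U$ be a fixed finite $(\theta\eta/2)$-net of the closed ball of radius $2$ in $V^\perp$, and choose $u_i\in U$ with $|u_i-u|\le\theta\eta/2$. The left-hand side of (14) is then at least $\theta\eta|\xi_j|/2$. By (15), (14) holds with $c=\theta\eta c_1/2$. □

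We now sum over the regular indices. Let $D=\sup_{i,j}|x_i-x_j|$. Divide the regular indices into classes according to the vector $u_i$ and the residue of $i$ modulo $N$. Consecutive elements of a class $i_1<i_2<\cdots$ differ by at least $N$. Adding the corresponding inequalities (14) gives

$$c\sum_{l<m}\sqrt{d_{i_l}}\le\langle u_{i_1},x_{i_m}-x_{i_1}\rangle+2\Lambda\le2D+2\Lambda.$$

If a class is finite, its last element contributes at most $\sqrt{e_0-E_\infty}$. Therefore

$$R:=\sum_{i\text{ regular}}\sqrt{d_i}\le N\operatorname{card}U\,\Big(\frac{2(D+\Lambda)}c+\sqrt{e_0-E_\infty}\Big).$$

If $i$ is not regular, then $d_i+\dots+d_{i+N-1}<Nd_i/4$. Hence there is an index $i'$ with $i<i'<i+N$ and $d_{i'}<d_i/4$. Define $k_0=0$, and let $k_{l+1}=k_l+1$ if $k_l$ is regular and $k_{l+1}=(k_l)'$ otherwise.

The numbers $b_l=\sqrt{d_{k_l}}$ satisfy $b_{l+1}\le C_0^2b_l$ in the first case and $b_{l+1}\le b_l/2$ in the second. For every $m$, it follows that

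$$\sum_{l\le m}b_l\le b_0+\frac12\sum_{l\le m}b_l+C_0^2R.$$

Thus $\sum_lb_l\le2\sqrt{d_0}+2C_0^2R$. Since $k_{l+1}-k_l\le N$, Lemma 1 gives

$$\sum_k\sqrt{d_k}\le NC_0^{2N}\sum_lb_l.$$

With (11), we arrive at

$$\int_0^\infty\rho\le C\big(D+\Lambda+\sqrt{e_0-E_\infty}\big),\tag{17}$$

where $C$ depends only on $n,L,M,T,\mu$. This proves (10).

Consider the three cases listed in (iv). If $x_\infty\notin S$, then $E_\infty\ge\Phi(x_\infty)>\min\Phi$. So $S_\infty$ contains a neighborhood of any minimizer, and we take $V=H$. The same choice works if $S$ has nonempty interior. If $\dim H<\infty$, we take $V=\{0\}$ and $z\in S$.

Assertion (iii) is clear if $x_\infty\in S$. Otherwise the convergence is strong, and (iii) follows from (i).

For (v), take $V=\{0\}$, so that $\Lambda=0$, and let $z$ be the point of $S$ nearest to $x(0)$. Lemma 4 and the Lipschitz continuity of $\nabla\Phi$ give

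$$D\le2|x(0)-z|+2C_1\sqrt{e_0-E_\infty},\qquad e_0-E_\infty\le\tfrac12|\dot x(0)|^2+\tfrac L2|x(0)-z|^2.$$

Inserting these bounds in (17) proves (v).

### 4.4 Proof of (vi)

An even quasiconvex function is minimal at $0$. By Sect. 4.2, $|x_k|$ therefore has a limit $\lambda$. Following Bruck's idea [9], we apply Lemma 4 to the point $-x_j$, which is allowed since $\Phi(-x_j)=\Phi(x_j)\le e_j$. We obtain

$$2|x_j|\le|x_i+x_j|+C_1\sqrt{e_i-E_\infty}\qquad(i<j).$$

Together with the triangle inequality, this shows that $|x_i+x_j|\to2\lambda$ as $i\to\infty$, uniformly in $j>i$. Hence

$$|x_i-x_j|^2=2|x_i|^2+2|x_j|^2-|x_i+x_j|^2\to0.$$

So $(x_k)$ is a Cauchy sequence. Since $v(t)\to0$, the trajectory converges strongly. The proof of Theorem 1 is complete. □

## 5 Frictions that are not persistent

Let $\psi(r)=e^{-1/r^2}\cos^2(1/r)$ for $r\ne0$, with $\psi(0)=0$, and define on $\mathbb R$

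$$\Psi(x)=\int_0^xu\,\psi(u^2-1)\,du.\tag{18}$$

The function $\Psi$ is $C^\infty$, even, and strictly increasing on $[0,+\infty)$. It is therefore quasiconvex, with $0$ as its only minimizer. As $r\to+\infty$ we have $\psi(r)\to1$ and $\psi'(r)=O(r^{-3})$. Hence $\Psi$ is coercive and $\Psi''$ is bounded.

**Theorem 2** *Let $\gamma$ satisfy (7) and not be persistent. Then the equation*

$$\ddot x+\gamma(t)\dot x+\Psi'(x)=0\tag{19}$$

*has a bounded trajectory such that*

$$\liminf_{t\to+\infty}x(t)\le-1,\qquad\limsup_{t\to+\infty}x(t)\ge1,\qquad\limsup_{t\to+\infty}|\dot x(t)|>0.$$

All trajectories of (19) are bounded, since $\Psi$ is coercive. Theorems 1 and 2 therefore give the announced characterization.

**Corollary 1** *For a friction $\gamma$ satisfying (7), the following are equivalent.*

(a) *$\gamma$ is persistent.*

(b) *For every Hilbert space and every $\Phi$ satisfying (6), each bounded trajectory of (4) converges weakly.*

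(c) *For every finite-dimensional Hilbert space and every $\Phi$ satisfying (6), each bounded trajectory of (4) has finite length.*

(d) *Each trajectory of the scalar equation (19) converges.*

**Remark 4** Theorem 2 applies to $\gamma(t)=\alpha/(1+t)$ for every $\alpha>0$, so the threshold $\alpha=3$ of the convex theory has no counterpart for quasiconvex functions. It applies as well to $\gamma(t)=1/\log(2+t)$, and to any bounded friction that vanishes on arbitrarily long intervals.

**Remark 5** The convex counterexamples of [22] are built by successive perturbations of the potential. Here the potential is the same for all frictions, and only the initial velocity is adjusted, by a shooting argument. We make no claim about generic initial data.

## 6 Proof of Theorem 2

This section is independent of Sect. 4. The idea is to make the ball wait near one critical point after another, and cross the well when the friction is weak.

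The critical points of $\Psi$ in $(1,+\infty)$ are

$$a_j=\Big(1+\frac2{(2j-1)\pi}\Big)^{1/2}\qquad(j\ge1).$$

They decrease to $1$, and each is a zero of $\Psi'$ of order exactly two. Put $\ell_j=\Psi(a_j)$ and $\ell_*=\Psi(1)>0$.

For $s>0$, let $x_s$ be the trajectory of (19) with $x_s(0)=0$ and $\dot x_s(0)=s$. Let $E_s$ be its energy and $E_s(\infty)$ the limit of this energy. Since $\Psi\ge0$, (8) gives $\dot E_s\ge-2\gamma E_s$, hence

$$E_s(t)\ge\tfrac12s^2\exp\Big(-2\int_0^t\gamma\Big).\tag{20}$$

The function $s\mapsto E_s(\infty)$ is an infimum of continuous functions, so it is upper semicontinuous. In particular, the sets

$$O_j=\{s>0:E_s(\infty)<\ell_j\}$$

are open.

Let $Z(s)$ be the number of zeros of $x_s$ in $(0,+\infty)$, and $N_j(s)$ the number of times at which $|x_s|=a_j$. Both may be infinite. By Proposition 1, $x_s$ passes through a critical point of $\Psi$ only with nonzero velocity. These times are therefore finite in number on bounded intervals, and they move continuously with $s$.

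More precisely, if $x_s(t_0)\ne0$, the number of zeros in $(0,t_0]$ is constant for parameters near $s$. The same holds for the passages through $\pm a_j$ if $|x_s(t_0)|\ne a_j$. The set $\{Z\ge n\}$ is open, and the $n$-th positive zero $\zeta_n(s)$ is continuous on it.

**Lemma 7**

(a) *If $x_s$ has no zero in $(t_1,t_2)$, where $t_2\le+\infty$, then $|x_s|=a_j$ at most twice on this interval, and*

$$\int_{t_1}^{t_2}\big(|\dot x_s|+|\Psi'(x_s)|\big)\le C.\tag{21}$$

*The constant $C$ depends only on $M$ and on an upper bound for $s$.*

(b) *If $Z(s)<\infty$, then $x_s$ converges to a critical point of $\Psi$ and $\dot x_s\to0$.*

(c) *$N_j$ is finite and locally constant on $O_j$.*

*Proof* (a) By symmetry, assume that $x_s>0$ on the interval. Then $e^{\int_0^t\gamma}\dot x_s(t)$ is nonincreasing there. So $x_s$ is first nondecreasing and then nonincreasing, and either phase may be absent. It passes through $a_j$ at most once in each phase.

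We have $|\dot x_s|\le s$ and $|x_s|\le X$, where $X>0$ is defined by $\Psi(X)=s^2/2$. Thus $\int_{t_1}^{t_2}|\dot x_s|\le2X$. Since $\Psi'(x_s)\ge0$, integration of (19) gives $\int_{t_1}^{t_2}|\Psi'(x_s)|\le2s+2MX$.

(b) By (a), $\dot x_s$ and $\Psi'(x_s)$ are integrable on $[0,+\infty)$. Hence $x_s$ converges and its limit is critical. Moreover $\dot x_s$ is Lipschitz and integrable, so it tends to $0$.

(c) Let $s\in O_j$, and choose $t_0$ with $E_s(t_0)<\ell_j$. This inequality persists for nearby parameters and excludes any passage through $\pm a_j$ from time $t_0$ on. The number of earlier passages is finite and locally constant. □

The failure of (5) is used only in the next lemma.

**Lemma 8** *Let $J\subset O_j$ be an open interval with an endpoint $s^*\in(0,+\infty)\setminus O_j$. Then $N_{j+1}$ is unbounded on $J$.*

*Proof* Fix $s'\in J$ and a number $c$ with $\max\{E_{s'}(\infty),\ell_{j+1}\}<c<\ell_j$. For every large $t$ we have $E_{s'}(t)<c<E_{s^*}(t)$. By continuity, there is $s(t)\in J$ with $E_{s(t)}(t)=c$.

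The level set $\{\frac12v^2+\Psi(x)=c\}$ is a closed curve containing no equilibrium. It is thus a periodic orbit of $\ddot\xi+\Psi'(\xi)=0$, with some period $\tau$. During each period, $|\xi|$ takes the value $0$ and a fixed value larger than $a_{j+1}$.

Let $q\ge1$ be an integer. There are times $t_k\to+\infty$ with $\int_{t_k}^{t_k+q\tau}\gamma\to0$. Otherwise the integrals $\int_t^{t+q\tau}\gamma$ would have a positive lower bound for $t\ge t_0$, and (5) would hold with $T=t_0+q\tau$.

Let $\xi_k$ be the undamped solution with the same position and velocity as $x_{s(t_k)}$ at time $t_k$. After that time $|\dot x_{s(t_k)}|\le\sqrt{2c}$. Since $\Psi''$ is bounded, Gronwall's lemma gives

$$\max_{[t_k,t_k+q\tau]}|x_{s(t_k)}-\xi_k|\le C_q\int_{t_k}^{t_k+q\tau}\gamma\longrightarrow0.$$

For large $k$, the function $|x_{s(t_k)}|$ therefore takes the value $a_{j+1}$ inside each of the $q$ periods. Hence $N_{j+1}(s(t_k))\ge q$. □

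As $s$ varies, a zero of $x_s$ may escape to $t=+\infty$. The following lemma excludes this when enough energy remains after the zero.

**Lemma 9** *Assume that $\int_0^\infty\gamma=+\infty$. Let $n\ge1$, and let $J\subset\{Z\ge n\}$ be an open interval with an endpoint $s_1\in O_j$. Suppose that for every $s\in J$,*

$$|x_s(t)|\ge1\ \text{ and }\ E_s(t)\ge\ell_{j+1}\quad\text{for some }t>\zeta_n(s).\tag{22}$$

*Then $Z(s_1)\ge n$.*

*Proof* Suppose that $m=Z(s_1)<n$, and write $\zeta(s)=\zeta_{m+1}(s)$ and $\ell=\ell_{j+1}$. The function $\zeta$ is continuous on $J$ and tends to $+\infty$ as $s\to s_1$.

Choose $c\in(\ell,\ell_j)$ and a time $t_0$, beyond all zeros of $x_{s_1}$, such that $E_{s_1}(t_0)<c$. After shrinking $J$ towards $s_1$, each $x_s$ with $s\in J$ has exactly $m$ zeros in $(0,t_0]$ and satisfies $E_s(t_0)<c$. In particular, it has no zero in $(t_0,\zeta(s))$. By (22), $\ell\le E_s\le c$ on this interval. The constants below do not depend on $s\in J$.

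On the compact set $\{(x,v):\ell\le\frac12v^2+\Psi(x)\le c\}$ we have

$$\big(\tfrac12v^2+\Psi(x)-\ell\big)^{2/3}\le C\big(|v|+|\Psi'(x)|\big).\tag{23}$$

Indeed, the right-hand side vanishes on this set only at $(\pm a_{j+1},0)$. Near these points, with $u=|x|-a_{j+1}$, we have $|\Psi(x)-\ell|\le C|u|^3$ and $|\Psi'(x)|\ge u^2/C$, which gives (23) there. Elsewhere (23) follows by compactness.

Integrate (23) over $(t_0,\zeta(s))$. By (21) and the monotonicity of $E_s$,

$$E_s(\zeta(s))-\ell\le C\,(\zeta(s)-t_0)^{-3/2}.\tag{24}$$

Let $\delta=1/(2\sqrt{2c})$. On $[\zeta(s),\zeta(s)+\delta]$ we have $|x_s|\le1/2$, so the time $t$ of (22) comes after this interval. On the interval we thus have $E_s\ge\ell$, and so $\dot x_s^2\ge2(\ell-\Psi(1/2))>0$. The energy lost there is at most $E_s(\zeta(s))-\ell$. Now (8) and (24) give

$$\int_{\zeta(s)}^{\zeta(s)+\delta}\gamma\le C\,(\zeta(s)-t_0)^{-3/2}.$$

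By the intermediate value theorem, $\zeta(s)$ takes every sufficiently large value. Summing over the values $k\delta$, with $k$ a large integer, shows that $\gamma$ is integrable. This is a contradiction. □

We can now prove Theorem 2. It is enough to find $s>0$ such that

$$E_s(\infty)\ge\ell_*\qquad\text{and}\qquad Z(s)=\infty.\tag{25}$$

Indeed, the zeros of $x_s$ then tend to $+\infty$. At each of them $x_s$ changes sign and $\dot x_s^2\ge2\ell_*$. Between two consecutive zeros there is an extremum, where $\Psi(x_s)=E_s\ge\ell_*$ and therefore $|x_s|\ge1$.

Suppose that no $s$ satisfies (25). By Lemma 7(b),

$$E_s(\infty)>\ell_*\quad\Rightarrow\quad Z(s)<\infty,\ \ |x_s(t)|\to a_j\ \text{ and }\ E_s(\infty)=\ell_j\ \text{ for some }j.\tag{26}$$

In particular, $E_s(\infty)\le\ell_1$ for all $s$. By (20), this forces $\int_0^\infty\gamma=+\infty$.

Call an open interval $I\subset(0,+\infty)$ *$j$-mixed* if it meets both $O_j$ and its complement.

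*First step: $(0,+\infty)$ is $1$-mixed.* For small $s$ we have $s\in O_1$ and $N_1(s)=0$. For large $s$ we have $N_1(s)\ge1$. Otherwise $|x_s|<a_1$ at all times, and (20) gives $\dot x_s^2\ge s^2e^{-2M}-2\ell_1>a_1^2$ on $[0,1]$. This yields $x_s(1)>a_1$, which is absurd. So $N_1$ is not constant, and $O_1\ne(0,+\infty)$ by Lemma 7(c).

*Second step: a $j$-mixed interval $I$ contains a $(j+1)$-mixed interval on which $Z\ge j$.* Let $J$ be a connected component of $I\cap O_j$. It has an endpoint in $I\setminus O_j$, so $N_{j+1}$ is unbounded on $J$ by Lemma 8. By Lemma 7(c), there is $s'\in J\setminus O_{j+1}$, and $Z(s')<\infty$ by (26).

Fix an integer $n>\max\{j,Z(s')\}$, and choose $s''\in J$ with $N_{j+1}(s'')\ge2n+2$. Lemma 7(a) gives $Z(s'')\ge n$. Let $J'$ be the component of the open set $J\cap\{Z\ge n\}$ that contains $s''$. Since $s'\notin J'$, the interval $J'$ has an endpoint $s_1\in J$, and $Z(s_1)<n$.

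If $J'$ were not $(j+1)$-mixed, one of two cases would occur.

- *$J'\subset O_{j+1}$.* Then $N_{j+1}\ge2n+2$ on $J'$, by Lemma 7(c). At most $2n$ passages through $\pm a_{j+1}$ precede $\zeta_n(s)$. Any later passage gives (22).
- *$J'\cap O_{j+1}=\emptyset$.* Then $\ell_{j+1}\le E_s(\infty)<\ell_j$ on $J'$. By (26), $|x_s(t)|\to a_{j+1}>1$, and every large $t$ gives (22).

In both cases Lemma 9, applied to $J'$, yields $Z(s_1)\ge n$, which is false. Hence $J'$ is $(j+1)$-mixed.

*Third step: nested intervals.* A $(j+1)$-mixed interval contains a boundary point of $O_{j+1}$, and every smaller open interval around that point is again $(j+1)$-mixed. Starting from $K_1=(0,+\infty)$, we can thus construct $j$-mixed intervals $K_j$ such that

$$\overline{K_{j+1}}\subset K_j,\qquad\operatorname{length}(K_{j+1})\le1/j,\qquad Z\ge j\ \text{ on }K_{j+1}.$$

Their intersection is a single point $\bar s>0$, and $Z(\bar s)=\infty$. Each $K_j$ contains a point $s$ with $E_s(\infty)\ge\ell_j>\ell_*$. Upper semicontinuity gives $E_{\bar s}(\infty)\ge\ell_*$.

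So $\bar s$ satisfies (25), contrary to our assumption. This proves Theorem 2. □
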